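# Strong Uniqueness for One-Dimensional Long-Range Spin Glasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study spin glasses on $\mathbb Z$ with independent centered couplings of size $|x-y|^{-\alpha}$. The Gibbs state is known to be unique at all positive temperatures when $\alpha>3/2$. When $1/2<\alpha\le1$, boundary conditions tailored to the couplings produce uncountably many "exotic" states. In the range $1<\alpha\le3/2$, uniqueness at all temperatures was known only for boundary conditions chosen independently of the couplings. We remove this restriction: for every $\alpha>1$, almost surely there is exactly one Gibbs state at every positive temperature. Only second moments of the couplings are needed. For a general monotone decay profile, we show that summability is the exact condition for uniqueness. The proof uses a trade-off between Frobenius norm and entropy that resembles one developed for estimating Ising models from a single sample. The same method shows that all Gibbs states of two-dimensional vector spin glasses are rotation invariant when $\alpha>5/2$, improving the known condition $\alpha>3$.

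## 1 Introduction

The classical theory of one-dimensional spin systems starts from a formal weight

$$
\exp\Big(\beta\sum_{\{x,y\}}J_{xy}\,\sigma_x\cdot\sigma_y+\sum_x h_x\cdot\sigma_x\Big)\tag{1}
$$

and assumes that the energy across a cut, $\sum_{x<z\le y}J_{xy}\,\sigma_x\cdot\sigma_y$, is bounded uniformly in $z$ and $\sigma$. There is then exactly one Gibbs state for each $\beta$ [Rue68, BLP79]. For the Ising ferromagnet $J_{xy}=|x-y|^{-\alpha}$ the assumption means $\alpha>2$, and there is a phase transition when $1<\alpha\le2$ [Dys69, FS82].

This assumption is less well suited to couplings with random signs. The standard example is the long-range spin glass

$$
J_{xy}=\frac{Z_{xy}}{|x-y|^{\alpha}},\qquad Z_{xy}\ \text{i.i.d.},\quad \mathbb E Z_{xy}=0,\quad \mathbb E Z_{xy}^2=1.\tag{2}
$$

Consider the couplings of length about $\ell$ that cross a cut. For a fixed configuration their energy is of order $\ell^{1-\alpha}$, but its maximum over configurations is of order $\ell^{3/2-\alpha}$. The second estimate underlies Khanin's theorem that the Gibbs state is almost surely unique for $\alpha>3/2$ [Kha80, COT82]. The first suggests that there is no phase transition for any $\alpha>1$, as predicted by Kotliar, Anderson and Stein [KAS83].

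Campanino, Olivieri and van Enter [COE87] confirmed this prediction for boundary conditions that do not depend on $J$. That property is called *weak uniqueness*, while *strong uniqueness* means that the set of all Gibbs states is a single point [Ent88]. The two can differ. For $1/2<\alpha\le1$, weak uniqueness holds at high temperature [FZ87], yet Gandolfi, Newman and Stein [GNS93] used coupling-dependent boundary conditions to construct uncountably many states at every temperature.

We ask whether such states exist for $1<\alpha\le3/2$. To our knowledge this has remained open since those works. The difficulty is that a Gibbs state may depend on all the couplings, so one cannot hold it fixed while averaging over them.

### 1.1 Overview of Results

We show that no such states exist. We first state the results for concrete models, and then give the general result, Theorem 5.

**Assumptions 1 (and notation).** The lattice is $\mathbb Z^d$, $d\in\{1,2\}$, with the sup-norm $|x|$. Spins take values in a compact subset $S$ of the Euclidean unit ball of $\mathbb R^q$, equipped with a reference probability measure $\lambda$. This covers Ising, Potts and vector spins. The couplings are indexed by unordered pairs of distinct sites, are independent, and satisfy

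$$
\mathbb E J_{xy}=0,\qquad \mathbb E J_{xy}^2\le c(|x-y|)^2,\qquad \|c\|_1:=\sum_{x\ne0}c(|x|)<\infty,
$$

where $c\ge0$. We work on the almost sure event that $\sum_y|J_{xy}|<\infty$ for every $x$. We write $\mathcal G(\beta,h)$ for the set of all Gibbs states of (1), as defined in Section 2. When $\beta$ ranges over $[0,B]$, the symbol $\lesssim$ hides factors depending only on $B$ and $\|c\|_1$.

**Setting 1 (Power-Law Chain).** Assumptions 1 hold with $d=1$ and $c(r)=r^{-\alpha}$, where $\alpha>1$.

**Theorem 1 (Power-Law Chain).** *In Setting 1, with probability one, $\mathcal G(\beta,h)$ has exactly one element for every $\beta\ge0$ and every constant field $h$.*

The exceptional null set does not depend on the temperature or the field. At a fixed temperature we can go beyond power laws.

**Theorem 2 (Summable Profiles).** *Let Assumptions 1 hold with $d=1$ and $c$ nonincreasing. For each $\beta\ge0$ and each deterministic field $(h_x)_{x\in\mathbb Z}$, with probability one, $\mathcal G(\beta,h)$ has exactly one element.*

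The proofs of Theorems 1 and 2 appear in Section D.1. Summability cannot be weakened. Take Ising spins, $h=0$ and $J_{xy}=c(|x-y|)Z_{xy}$, with $Z$ as in (2). By [GNS93], if $\sum_r c(r)=\infty$ and $\sum_r c(r)^2<\infty$, then almost surely there are uncountably many Gibbs states at every temperature, with the definition of Gibbs state extended there to non-summable couplings. Thus, among nonincreasing square-summable profiles, strong uniqueness holds if and only if $\sum_r c(r)<\infty$.

Uniqueness also survives when fields are placed on a sparse set chosen after the couplings have been revealed.

**Theorem 3 (Coupling-Dependent Fields).** *In Setting 1, fix $0\le\kappa<2\alpha-2$. With probability one, $\mathcal G(\beta,h)$ has exactly one element for every $\beta\ge0$ and every bounded field $h$ whose support meets each interval of length $\ell$ in $O(\ell^\kappa)$ sites, uniformly over intervals.*

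Section D.2 contains the proof. For $\alpha>3/2$ one may take $\kappa=1$, which allows all bounded fields.

The gap between the weak and strong statements also occurs for continuous symmetries in the plane.

**Setting 2 (Planar Vector Spin Glass).** Assumptions 1 hold with $d=2$ and $c(r)=r^{-\alpha}$. The measure $\lambda$ is uniform on the unit sphere $S$ of $\mathbb R^q$, $q\ge2$, and $h=0$.

**Theorem 4 (Rotation Invariance).** *In Setting 2, let $\alpha>5/2$. With probability one, for every $\beta\ge0$, every element of $\mathcal G(\beta,0)$ is $SO(q)$-invariant.*

This is proved in Section D.3. Picco [Pic83] obtained the conclusion for plane rotators with $\alpha>3$. Van Enter and Fröhlich [EF85] proved the weak version for $\alpha>2$. We do not settle the strong version for $2<\alpha\le5/2$.

Theorems 1–3 are instances of the next result. For $d=1$ and $k\ge0$, put

$$
a_k=\Big(2^k\sum_{2^k\le r<2^{k+1}}c(r)^2\Big)^{1/2}.
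$$

Up to a constant, $a_k$ bounds the root mean square Frobenius norm of the couplings of length about $2^k$ across a cut.

**Theorem 5 (General Uniqueness Result).** *Let Assumptions 1 hold with $d=1$. Let $\Theta$ be a deterministic set of pairs $(\beta,h)$ with $\beta\in[0,B]$, whose metric entropies $\mathcal E_k$ (Section 3.2) are finite and satisfy*

$$
\Gamma:=\sum_{k\ge0}a_k\sqrt{1+\mathcal E_k}<\infty .
$$

*Then, with probability one, $\mathcal G(\beta,h)$ has exactly one element for every $(\beta,h)\in\Theta$. Moreover, for every interval $I$ whose length is a power of two, the boundary divergence defined in Section 2 satisfies*

$$
\mathbb E\sup_{(\beta,h)\in\Theta}\ \sup_{\mu\in\mathcal G(\beta,h)}D_\mu(I)\lesssim\Gamma+\Gamma^2.\tag{3}
$$

The proof is in Section B. The following complement, proved in Section C, shows that the Frobenius norm must enter any bound such as (3).

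**Proposition 6 (Lower Bound).** *Let $\lambda$ be uniform on $S=\{\pm1\}$, and suppose that $\beta\sum_y|J_{xy}|+|h_x|\le M$ for all $x$. Let $\mu\in\mathcal G(\beta,h)$ and let $I$ be finite. Put $K=(J_{xy})_{x\in I,y\notin I}$ and $m=(\mu[\sigma_y])_{y\notin I}$. Then*

$$
D_\mu(I)\ge\delta^2\beta^2\big(\|K\|_F^2+\|Km\|_2^2\big),\qquad \delta=\frac{1}{(1+M)\cosh^4M}.
$$

For couplings $\pm c(|x-y|)$, bounded fields and $\beta>0$, a bound uniform in $I$ therefore requires $\sum_k a_k^2<\infty$.

### 1.2 Related Work

The closest results are those of [Kha80, COT82, COE87, GNS93] described above. A short-range model in which weak and strong uniqueness differ is given in [CE95]. Read [Rea22] bounds the information content of the Gibbs states in a metastate, including for long-range models. Metastates are built from boundary conditions independent of the couplings, so those bounds do not cover all Gibbs states. Our results concern positive temperature only; for ground states see [Rea18]. For deterministic Dyson chains, square-summability conditions across a cut are used in [JOP25, EFMV24], in regimes where uniqueness is already known.

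Our approach has parallels with the work of Dagan, Daskalakis, Dikkala, Goel and Kandiros [DDDGK21] on estimating an Ising model from one sample, at any temperature. They measure the distance between two models by a squared Frobenius norm plus a mean-field term. They bound this second-order quantity by a first-order one, and control the latter over a class of external fields at the cost of its metric entropy. They then eliminate an unknown term using the model's own consistency equation.

Our argument has a similar structure, with a boundary condition chosen after seeing the couplings in place of a field estimated after seeing the sample. Here the randomness lies in the couplings, and the consistency equation is the defining equation of a Gibbs state, so the estimates differ. The main new observation is that the entropy to be paid is bounded by the very divergence being estimated.

The other ingredients are standard. Deducing uniqueness or symmetry from bounded relative entropy goes back to Araki [Ara75] and to Fröhlich and Pfister [FP81], whose spin-wave argument we use in Section D.3. Lemma 2 is a change-of-measure bound of the kind used in PAC-Bayesian and adaptive data analysis [McA99, RZ16]. It relies on self-normalized inequalities from [PKL04, BT08]. Proposition 6 is a variant of the curvature bounds in [DDDGK21], and uses conditional centering as in [Cha07].

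**Roadmap.** Section 2 introduces the quantity that we bound. Section 3 explains the argument informally and defines the entropies. Complete proofs are in Sections A–D.

## 2 The Boundary Divergence

Fix $J$, $\beta$ and $h$. We write $\rho[f]$ for the integral of $f$ under a measure $\rho$, and $\rho_A$ for the marginal of $\rho$ on a set of sites $A$.

For finite $I$, let $\pi_I$ be the *free measure* on $S^I$. Its density with respect to $\lambda^I$ is proportional to (1), with both sums restricted to $I$. In particular, it depends only on the couplings inside $I$. For $I\subseteq V\subseteq\mathbb Z^d$ and $\eta\in S^{V\setminus I}$, let

$$
U_{I,V}(\sigma)=\sum_{x\in I,\ y\in V\setminus I}J_{xy}\,\sigma_x\cdot\sigma_y,
\qquad
\gamma_I^\eta(d\sigma_I)\propto e^{\beta U_{I,V}(\sigma_I,\eta)}\,\pi_I(d\sigma_I).
$$

A probability measure $\mu$ on $S^V$ is a *Gibbs state on $V$* if, for every finite $I\subseteq V$, the conditional law of $\sigma_I$ given $\sigma_{V\setminus I}=\eta$ is $\gamma_I^\eta$. We denote the set of these states by $\mathcal G_V(\beta,h)$, and omit $V$ when $V=\mathbb Z^d$. For finite $V$, the only such state is $\pi_V$.

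The *boundary divergence* of $I$ in a state $\mu\in\mathcal G_V(\beta,h)$ is

$$
D_\mu(I)=\int\Big(\mathrm{KL}(\gamma_I^\eta\,\|\,\pi_I)+\mathrm{KL}(\pi_I\,\|\,\gamma_I^\eta)\Big)\,\mu_{V\setminus I}(d\eta),\tag{4}
$$

where $\mathrm{KL}$ is relative entropy. Both directions are needed. The first limits how well a state can adapt to the couplings. The second forces any two states to overlap.

## 3 Proof overview

The sketches in this section concern Setting 1 at a fixed temperature and field.

### 3.1 A single boundary law

The two relative entropies in (4) contain the same log-partition function with opposite signs. Hence $D_\mu(I)$ is $\beta$ times a difference of two averages of the boundary energy $U_{I,V}$.

Suppose that a spin law $\rho$ is independent of the matrix $K$ of couplings between $I$ and its complement. Then $\rho[U_{I,V}]$ is a sum of conditionally independent centered terms, and

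$$
\mathbb E\,\rho[U_{I,V}]^2\le\mathbb E\|K\|_F^2\le2\sum_{r\ge1}r^{1-2\alpha}<\infty .
$$

This is the mechanism behind weak uniqueness. We need a comparable bound for laws that depend on $K$.

### 3.2 The entropy in Theorem 5

**Definition 1.** For a finite set of sites $A$, let $N(\Theta,A,\epsilon)$ be the least number of closed balls of radius $\epsilon$ needed to cover $\Theta$ in the pseudometric

$$
|\beta-\beta'|+\frac1{|A|}\sum_{x\in A}\|h_x-h'_x\|_2 .
$$

The entropy of $\Theta$ at scale $k$ is

$$
\mathcal E_k=\sup_A\ \inf_{\epsilon>0}\big(\epsilon|A|+\log N(\Theta,A,\epsilon)\big),
$$

where $A$ ranges over cubes of side at most $2^k$.

This is a local version of the entropy functional in [DDDGK21]. It vanishes when $\Theta$ is a single point.

### 3.3 Sketch of the general argument

**Step 1: A class of boundary laws.** Suppose that $\rho$ may depend on the couplings between two intervals, but has relative entropy at most $H$ with respect to a law that does not. The energy of these couplings under $\rho$ is then at most their Frobenius norm times $O(\sqrt{1+H})$. At scale $\ell$ the Frobenius norm is $\ell^{1-\alpha}$. The trivial bound $H=O(\ell)$ gives $\ell^{3/2-\alpha}$, which recovers Khanin's exponent.

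**Step 2: Self-consistency.** For two disjoint intervals $A$ and $A'$, the law $\pi_A\otimes\pi_{A'}$ is independent of the couplings between them. Every Gibbs state $\mu$ has relative entropy at most $D_\mu(A)+D_\mu(A')$ with respect to this law. Let $u(\ell)$ be the expected worst boundary divergence of an interval of length $\ell$. Step 1 gives

$$
u(\ell)\lesssim\sum_{r=1,2,4,\dots}r^{1-\alpha}\min\big(1,\sqrt{\ell/r}\big)\sqrt{1+u(r)} .
$$

Substituting the trivial bound $u(r)=O(r)$ yields $u(\ell)=O(\ell^{1/2})$, and substituting that yields $O(\ell^{1/4})$. A weighted supremum carries out all these improvements at once and shows that $u$ is bounded.

## A Preliminaries

We use three standard facts about absolutely summable interactions on a compact metric spin space [Geo11, Theorems 4.23, 7.7 and 7.26]:

- Gibbs states exist.
- Distinct extreme Gibbs states are mutually singular.
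- Every Gibbs state is a mixture of extreme ones.

If $\mu$ and $\nu$ are mutually singular, then for every $\epsilon>0$ there is an event $E$ depending on finitely many spins with $\mu(E^c)\le\epsilon$ and $\nu(E)\le\epsilon$.

We also use the entropy inequality $P[f]\le\mathrm{KL}(P\|Q)+\log Q[e^f]$ for bounded $f$, and its consequence

$$
P(E)\log\frac1{Q(E)}\le\mathrm{KL}(P\|Q)+\log2.\tag{5}
$$

**Lemma 1.** *Let $\mu\in\mathcal G_V(\beta,h)$. Let $I,A,A'$ be finite subsets of $V$, with $A\cap A'=\emptyset$. Then:*

*(a) $D_\mu(I)=\beta\,\mu[U_{I,V}]-\beta\,(\pi_I\otimes\mu_{V\setminus I})[U_{I,V}]$.*

*(b) $\mathrm{KL}(\mu_I\|\pi_I)+\mathrm{KL}(\pi_I\|\mu_I)\le D_\mu(I)$.*

*(c) $\mathrm{KL}(\mu_{A\cup A'}\|\pi_A\otimes\pi_{A'})\le D_\mu(A)+D_\mu(A')$.*

*Proof.* Write $U=U_{I,V}(\cdot,\eta)$. We have

$$
\mathrm{KL}(\gamma_I^\eta\|\pi_I)=\beta\gamma_I^\eta[U]-\log\pi_I[e^{\beta U}],\qquad
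\mathrm{KL}(\pi_I\|\gamma_I^\eta)=-\beta\pi_I[U]+\log\pi_I[e^{\beta U}].
$$

Adding these and integrating over $\eta$ gives (a). Part (b) follows from convexity of relative entropy, since $\mu_I$ is the average of the measures $\gamma_I^\eta$.

For (c), the chain rule gives

$$
\mathrm{KL}(\mu_{A\cup A'}\|\pi_A\otimes\pi_{A'})
=\mathrm{KL}(\mu_{A'}\|\pi_{A'})+\mathrm{KL}(\mu_{A\cup A'}\|\pi_A\otimes\mu_{A'}).
$$

The first term is at most $D_\mu(A')$ by (b). Relative entropy decreases when we pass to marginals, so the second is at most

$$
\mathrm{KL}(\mu\|\pi_A\otimes\mu_{V\setminus A})=\int\mathrm{KL}(\gamma_A^\eta\|\pi_A)\,\mu_{V\setminus A}(d\eta)\le D_\mu(A).\qquad\square
$$

**Dyadic cubes.** Start from $I_0=\{0\}$, and obtain $I_{n+1}$ from $I_n$ by attaching an interval of equal length, alternately on the left and on the right. Then $|I_n|=2^n$ and $I_n\uparrow\mathbb Z$. A *dyadic interval* is a translate of some $I_n$ by a multiple of $2^n$. A *dyadic cube* is a product of $d$ dyadic intervals of equal length. Any two dyadic cubes are nested or disjoint.

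**Worst-case divergence.** Fix a class $\Theta$ with $\beta\in[0,B]$ and finite entropies. For a dyadic cube $I$, let $D(I)$ be the supremum of $D_\mu(I)$ over

- all $(\beta,h)\in\Theta$,
- all $V\supseteq I$ such that $V$ is a dyadic cube or $V=\mathbb Z^d$, and
- all $\mu\in\mathcal G_V(\beta,h)$.

This is a function of $J$. To avoid measurability questions, we replace this supremum, and the one in (3), by its least measurable majorant. Every measurable upper bound on the supremum remains almost surely an upper bound on the majorant.

Set

$$
u_n=\sup\{\mathbb E D(I): I\text{ is a dyadic cube of side at most }2^n\}.
$$

By Lemma 1(a), $D(I)\le2B\sum_{x\in I,y\notin I}|J_{xy}|$. Therefore

$$
u_n\le2B\|c\|_1\,2^{dn}.\tag{6}
$$

## B Proof of Theorem 5

Sections B.1 and B.2 apply in both dimensions.

### B.1 Frobenius norm against entropy

A *block sum* between disjoint finite sets $A,A'$ is a function

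$$
W(\sigma)=\sum_{x\in A,\ y\in A'}w_{xy}J_{xy}\,\phi(\sigma_x,\sigma_y),
$$

where the weights $w_{xy}$ and the continuous function $\phi:S^2\to[-1,1]$ are deterministic. Its *size* is

$$
v(W)=\Big(\sum_{x\in A,\ y\in A'}w_{xy}^2\,c(|x-y|)^2\Big)^{1/2}.
$$

**Lemma 2.** *Let $W$ be a block sum between disjoint dyadic cubes $A,A'$ of side at most $2^k$. There is a random variable $W^*\ge0$ with*

$$
\mathbb EW^*\lesssim v(W)\sqrt{1+\mathcal E_k+u_k}
$$

*such that the following holds almost surely. For every $(\beta,h)\in\Theta$ and every probability measure $\rho$ on $S^{A\cup A'}$ satisfying*

$$
\mathrm{KL}(\rho\|\pi_A\otimes\pi_{A'})\le D(A)+D(A'),\tag{7}
$$

*we have $|\rho[W]|\le W^*$.*

The conclusion holds for all such $\rho$ simultaneously, so $\rho$ may depend on all the couplings.

*Proof.* Write $v=v(W)$. If $v=0$, then $W=0$ almost surely, so assume $v>0$.

*Step 1: A fixed configuration.* For all real $z$,

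$$
e^{z-z^2/2}\le1+z+z^2/2.
$$

Indeed, the logarithm of the right side minus that of the left side vanishes at zero, and its derivative

$$
z\,\frac{1+z/2+z^2/2}{1+z+z^2/2}
$$

has the sign of $z$. Thus every centered, square-integrable $X$ satisfies $\mathbb Ee^{X-X^2/2}\le e^{\mathbb EX^2/2}$.

Fix $\sigma$ and $t\in\mathbb R$, and apply this to each summand of $tW(\sigma)$. By independence and $|\phi|\le1$,

$$
\mathbb E\exp\Big(tW(\sigma)-\frac{t^2}2\Big(v^2+\sum w_{xy}^2J_{xy}^2\Big)\Big)\le1.
$$

Let $F^2=2v^2+\sum w_{xy}^2J_{xy}^2$, so that $\mathbb EF^2\le3v^2$. Integrating over a centered Gaussian $t$ of variance $v^{-2}$ gives

$$
\mathbb E\Big[\frac vF\exp\Big(\frac{W(\sigma)^2}{2F^2}\Big)\Big]\le1.\tag{8}
$$

*Step 2: One reference measure for all of $\Theta$.* Choose $\epsilon>0$ so that $N=N(\Theta,A,\epsilon)$ satisfies $\epsilon|A|+\log N\le1+\mathcal E_k$. Fix a corresponding cover, and let $\bar\pi_A$ be the average of the free measures on $A$ at its $N$ centers.

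Put $L_A=|A|+\sum_{\{x,y\}\subseteq A}|J_{xy}|$. Moving the parameters by at most $\epsilon$ changes the exponent in the free measure by at most $\epsilon L_A$. Hence, for all $(\beta,h)\in\Theta$,

$$
\pi_A\le e^{Y_A}\bar\pi_A,\qquad Y_A:=\log N+2\epsilon L_A,\qquad
\mathbb EY_A\le(2+\|c\|_1)(1+\mathcal E_k).\tag{9}
$$

Define $\bar\pi_{A'}$ and $Y_{A'}$ in the same way, and let $\bar\pi=\bar\pi_A\otimes\bar\pi_{A'}$. This measure depends only on couplings inside $A$ and inside $A'$. In contrast, $W$ and $F$ depend only on couplings between $A$ and $A'$. By independence, we may integrate (8) against $\bar\pi$. With

$$
Y=\log\bar\pi\big[e^{W^2/(2F^2)}\big]\ge0,
$$

we obtain $\mathbb E[(v/F)e^Y]\le1$. Two applications of Jensen's inequality give

$$
\mathbb EY\le\mathbb E\log(F/v)\le\tfrac12\log3.
$$

*Step 3: Change of measure.* Let $\rho$ satisfy (7). The entropy inequality and (9) yield

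$$
\frac{\rho[W]^2}{2F^2}\le\frac{\rho[W^2]}{2F^2}
\le\mathrm{KL}(\rho\|\bar\pi)+Y
\le D(A)+D(A')+Y_A+Y_{A'}+Y.
$$

We may therefore take

$$
W^*=\sqrt2\,F\,\big(D(A)+D(A')+Y_A+Y_{A'}+Y\big)^{1/2}.
$$

The bound on $\mathbb EW^*$ follows from the Cauchy–Schwarz inequality, which requires no independence between the two factors. $\square$

### B.2 The self-consistent inequality

For a finite set $I$, define

$$
f_k(I)^2=\sum_{\substack{x\in I,\ y\notin I\\ 2^k\le|x-y|<2^{k+1}}}c(|x-y|)^2.
$$

**Lemma 3.** *Every dyadic cube $I$ of side $2^n$ satisfies*

$$
\mathbb ED(I)\lesssim\sum_{k\ge0}\max(1,2^{n-k})^{(d-1)/2}\,f_k(I)\,\sqrt{1+\mathcal E_k+u_k}.
$$

*Proof.* Assign a triple $(k,A,A')$ to each pair $x\in I$, $y\notin I$, as follows:

- $k$ is determined by $2^k\le|x-y|<2^{k+1}$.
- $A$ is the dyadic cube of side $2^{\min(k,n)}$ containing $x$.
- $A'$ is the dyadic cube of side $2^k$ containing $y$.

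Then $A\subseteq I$. The cube $A'$ has diameter less than $2^k$, so it does not contain $x$. It also contains $y\notin I$. Thus $A'$ and $I$ are not nested, and are therefore disjoint.

Let $W_{k,A,A'}$ be the sum of $J_{xy}\,\sigma_x\cdot\sigma_y$ over the pairs assigned to $(k,A,A')$. It is a block sum, and

$$
\sum_{A,A'}v(W_{k,A,A'})^2=f_k(I)^2.\tag{10}
$$

Now take $(\beta,h)$, $V$ and $\mu$ as in the definition of $D(I)$. No cube $A'$ contains $V$, because $V\supseteq I$. Each $A'$ is therefore contained in $V$ or disjoint from it, and

$$
U_{I,V}=\sum_{(k,A,A'):\ A'\subseteq V}W_{k,A,A'}.
$$

This series converges uniformly in the spins.

Fix a triple in this sum. We check (7) for the marginals on $A\cup A'$ of the two measures in Lemma 1(a). For $\mu$, it follows from Lemma 1(c). The marginal of $\pi_I\otimes\mu_{V\setminus I}$ is $(\pi_I)_A\otimes\mu_{A'}$, whose relative entropy with respect to $\pi_A\otimes\pi_{A'}$ is

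$$
\mathrm{KL}\big((\pi_I)_A\,\|\,\pi_A\big)+\mathrm{KL}(\mu_{A'}\|\pi_{A'})\le D(A)+D(A').
$$

Here we used Lemma 1(b) twice. The first use is valid because $\pi_I\in\mathcal G_I(\beta,h)$ and $I$ is a dyadic cube containing $A$.

Lemmas 1(a) and 2 now give, almost surely,

$$
D(I)\le2B\sum_{k,A,A'}W^*_{k,A,A'}.
$$

It remains to count the triples with a given $k$. The cube $A$ contains a site within distance $2^{k+1}$ of $I^c$, so there are $O(\max(1,2^{n-k})^{d-1})$ choices of $A$. For each of them there are at most $5^d$ choices of $A'$. Take expectations, apply Lemma 2, and use Cauchy–Schwarz with (10) for each $k$. $\square$

### B.3 Solving the inequality

Let $d=1$. An interval of length $2^n$ is joined to its complement by $2\min(r,2^n)$ pairs at distance $r$. Hence

$$
f_k(I)^2\le4\min(1,2^{n-k})\,a_k^2.
$$

This bound is nondecreasing in $n$, so Lemma 3 gives

$$
u_n\le C\sum_{k\ge0}a_k\min(1,2^{n-k})^{1/2}\Big(\sqrt{1+\mathcal E_k}+\sqrt{u_k}\Big),\tag{11}
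$$

where $C$ depends only on $B$ and $\|c\|_1$. Define

$$
T_n=\sup_{k\ge0}\ \min(1,2^{n-k})\,u_k.
$$

Then $u_n\le T_n$, and $T_n$ is finite by (6). Since $\sum_k a_k\le\Gamma$, inequality (11) implies

$$
u_k\le C\Gamma\big(1+\sqrt{T_k}\big)\qquad\text{for all }k.
$$

The definition of $T_n$ also gives $T_k\le\max(1,2^{k-n})\,T_n$. Combining these two facts,

$$
\min(1,2^{n-k})\,u_k\le C\Gamma\big(1+\sqrt{T_n}\big)\qquad\text{for all }k,n.
$$

Taking the supremum over $k$, we get

$$
T_n\le C\Gamma+C\Gamma\sqrt{T_n}\le C\Gamma+\tfrac12C^2\Gamma^2+\tfrac12T_n.
$$

Because $T_n$ is finite, it follows that

$$
\sup_n u_n\le2C\Gamma+C^2\Gamma^2.\tag{12}
$$

This proves (3) for dyadic intervals. The argument applies to any translate of the dyadic system, so (3) holds for every interval whose length is a power of two.

### B.4 From bounded divergence to uniqueness

By (12) and Fatou's lemma, $\liminf_n D(I_n)<\infty$ almost surely. Fix such a realization of $J$, and choose $R<\infty$ with $D(I_n)\le R$ for infinitely many $n$.

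Suppose that, for some $(\beta,h)\in\Theta$, there are distinct extreme states $\mu,\nu\in\mathcal G(\beta,h)$. Given $\epsilon\in(0,1)$, choose an event $E$ depending on finitely many spins with $\mu(E^c)\le\epsilon$ and $\nu(E)\le\epsilon$. Take $I=I_n$ containing these sites and satisfying $D(I)\le R$.

By Lemma 1(b), both $\mathrm{KL}(\pi_I\|\mu_I)$ and $\mathrm{KL}(\pi_I\|\nu_I)$ are at most $R$. Inequality (5) then gives

$$
1=\pi_I(E^c)+\pi_I(E)\le\frac{2(R+\log2)}{\log(1/\epsilon)}.
$$

This is false for small $\epsilon$. Hence there is exactly one extreme state, and so exactly one Gibbs state. This completes the proof of Theorem 5. $\square$

## C Lower bound

*Proof of Proposition 6.* Consider an Ising Gibbs state on any finite or countable set of sites, with parameters satisfying the stated bound $M$. Let

$$
\xi_x=\sigma_x-\tanh\Big(h_x+\beta\sum_yJ_{xy}\sigma_y\Big),
$$

and write $\langle\cdot\rangle$ for expectation in this state. Given the other spins, $\xi_x$ is centered and has variance in $[\cosh^{-2}M,1]$. For $y\ne x$, the variable $\xi_y$ is within $\beta|J_{xy}|$ of a function that does not depend on $\sigma_x$. Hence $|\langle\xi_x\xi_y\rangle|\le\beta|J_{xy}|$.

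For $z\in\ell^1$, the variable $X=\sum_x z_x\xi_x$ is therefore centered and satisfies

$$
\langle X^2\rangle\le(1+M)\|z\|_2^2,\qquad
\Big\langle X\sum_xz_x\sigma_x\Big\rangle=\sum_xz_x^2\langle\xi_x^2\rangle\ge\frac{\|z\|_2^2}{\cosh^2M}.
$$

Cauchy–Schwarz gives

$$
\operatorname{Var}\Big(\sum_xz_x\sigma_x\Big)\ge\delta\|z\|_2^2.\tag{13}
$$

Fix $\eta$, and let $\operatorname{Var}_t$ denote variance under the tilt of $\pi_I$ by $\exp(t\beta\,\sigma_I^\top K\eta)$. For $t\in[0,1]$ this model also obeys the bound $M$. By the computation in Lemma 1(a), the integrand in (4) equals

$$
\int_0^1\operatorname{Var}_t(\beta\,\sigma_I^\top K\eta)\,dt\ge\delta\beta^2\|K\eta\|_2^2.
$$

Applying (13) under $\mu$ to each row of $K$ gives

$$
\int\|K\eta\|_2^2\,\mu_{I^c}(d\eta)\ge\|Km\|_2^2+\delta\|K\|_F^2.
$$

The claim follows since $\delta\le1$. $\square$

## D Applications

In this section, implicit constants may also depend on $\alpha$, $\kappa$ and $q$.

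### D.1 Power laws and summable profiles

*Proof of Theorem 1.* Fix an integer $B\ge1$. Let $\Theta$ consist of all $\beta\in[0,B]$ and all constant fields of norm at most $B$. For an interval $A$ of length $\ell$,

$$
N(\Theta,A,2/\ell)\le(3B\ell)^{q+1},
$$

so $\mathcal E_k\lesssim1+k$. Since $a_k\le2^{k(1-\alpha)}$, we have $\Gamma<\infty$. Apply Theorem 5 and intersect the resulting events over $B$. $\square$

*Proof of Theorem 2.* Take $\Theta=\{(\beta,h)\}$, so that $\mathcal E_k=0$. Monotonicity gives $a_k\le2^kc(2^k)$. By Cauchy condensation, $\Gamma\le2\sum_{r\ge1}c(r)<\infty$, and Theorem 5 applies. $\square$

### D.2 Coupling-dependent fields

*Proof of Theorem 3.* Fix an integer $B\ge1$. Let $\Theta$ consist of all $\beta\in[0,B]$ and all fields bounded by $B$ whose support has at most $B\ell^\kappa$ points in each interval of length $\ell$.

On such an interval there are at most $(\ell+1)^{B\ell^\kappa}$ possible supports. Discretizing $\beta$ and the nonzero field values to accuracy $1/\ell$ gives $\mathcal E_k\lesssim(1+k)2^{\kappa k}$. Hence

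$$
\Gamma\lesssim\sum_{k\ge0}\sqrt{1+k}\;2^{k(1-\alpha+\kappa/2)}<\infty .
$$

Apply Theorem 5 and intersect over $B$. $\square$

### D.3 Planar vector spin glasses

*Proof of Theorem 4.* Fix an integer $B\ge1$ and take $\Theta=[0,B]\times\{0\}$. As above, $\mathcal E_k\lesssim1+k$.

*Step 1: The divergence is at most of the order of the perimeter.* A square $I$ of side $2^n$ has $O(2^{n+\min(k,n)})$ sites within distance $2^{k+1}$ of its complement. Each of them belongs to $O(4^k)$ pairs at scale $k$. Thus

$$
\max(1,2^{n-k})\,f_k(I)^2\lesssim4^n\,2^{k(2-2\alpha)}.
$$

By (6), $1+\mathcal E_k+u_k\lesssim4^k$. Lemma 3 therefore gives

$$
u_n\lesssim2^n\sum_{k\ge0}2^{k(2-\alpha)}\lesssim2^n.\tag{14}
$$

*Step 2: A spin wave.* Fix a coordinate plane in $\mathbb R^q$. Let $P$ be the orthogonal projection onto it, and let $R_s$ be the rotation by angle $s$ in that plane. Fix a rational $t\in[-\pi,\pi]$. For an integer $L\ge1$, put

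$$
\theta_x=t\min\big(1,(2-|x|/L)_+\big),\qquad(\tau\sigma)_x=R_{\theta_x}\sigma_x,
$$

and

$$
\Delta_\pm(\sigma)=\beta\sum_{\{x,y\}}J_{xy}\Big(\sigma_x\cdot\sigma_y-(\tau^{\pm1}\sigma)_x\cdot(\tau^{\pm1}\sigma)_y\Big).
$$

The map $\tau$ changes finitely many spins and preserves their reference measure. So for $\mu\in\mathcal G(\beta,0)$, the image measure $\tau^{\mp1}\mu$ has density $e^{-\Delta_\pm}$ with respect to $\mu$. It follows that

$$
\mathrm{KL}(\mu\|\tau\mu)+\mathrm{KL}(\mu\|\tau^{-1}\mu)
=2\beta\sum_{\{x,y\}}w_{xy}J_{xy}\,\mu[P\sigma_x\cdot P\sigma_y],\tag{15}
$$

where $w_{xy}=1-\cos(\theta_x-\theta_y)$.

*Step 3: A bound for all states.* Order each pair lexicographically. Group the pairs by the scale $k$ with $2^k\le|x-y|<2^{k+1}$, and by the dyadic squares $A\ni x$ and $A'\ni y$ of side $2^k$. These squares are disjoint, so each group defines a block sum $W$.

At scale $k$ we have $w_{xy}\lesssim\min(1,4^k/L^2)$, and each group contains at most $16^k$ pairs. Hence

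$$
v(W)\lesssim\min(1,4^k/L^2)\,2^{k(2-\alpha)}.
$$

A weight vanishes unless one of its sites lies within distance $2L$ of the origin. There are therefore $O(\max(1,L^2/4^k))$ nonzero groups at scale $k$.

By Lemmas 1(c) and 2, the quantity (15) is almost surely at most $X_L:=2B\sum_WW^*$, where the sum runs over the nonzero groups. This holds simultaneously for all $\beta\in[0,B]$ and all Gibbs states. Using (14),

$$
\sup_L\mathbb EX_L\lesssim\sum_{k\ge0}2^{k(2-\alpha)}\sqrt{1+\mathcal E_k+u_k}
\lesssim\sum_{k\ge0}2^{k(5/2-\alpha)}<\infty.
$$

By Fatou's lemma, $\liminf_LX_L<\infty$ almost surely.

*Step 4: Invariance.* Work on this event, and let $\mu$ be extreme. Its global rotation $R_t\mu$ is also extreme, and it agrees with $\tau\mu$ on the box $\Lambda_L=\{|x|\le L\}$. Hence

$$
\mathrm{KL}\big(\mu_{\Lambda_L}\,\|\,(R_t\mu)_{\Lambda_L}\big)\le X_L,
$$

which is bounded along a sequence $L\to\infty$. By (5), the two states cannot be mutually singular, so $R_t\mu=\mu$. The same then holds for every mixture of extreme states.

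Finally, intersect over the countably many choices of $B$, $t$ and the coordinate plane. The corresponding rotations generate a dense subgroup of $SO(q)$. The rotations preserving a given state form a closed subgroup, which is therefore all of $SO(q)$. $\square$
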